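# Firm Pursuit and the Exact Price of Rank in Matrix Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rank-increasing methods for matrix recovery avoid a hard rank constraint by returning a matrix of larger rank. We determine how much larger it has to be. For an objective with restricted condition number $\kappa$, we give a method, Firm Pursuit (FP), that matches the best rank-$r$ objective value to any accuracy with rank $\lceil\kappa r\rceil$. With a smaller rank $k$, it obtains a fraction $k/(\kappa r)$ of the best decrease. Both statements are optimal for all $\kappa$, $r$ and $k$. A larger fraction requires exponentially many gradient evaluations, and under the Exponential Time Hypothesis it cannot be obtained in polynomial time even for least squares. Rank inflation by a constant factor below $\kappa/5$ is NP-hard. An accelerated variant needs only $O(\sqrt\kappa\log(1/\epsilon))$ gradients and keeps the leading constant of the rank arbitrarily close to one. The same threshold $\kappa$ holds for sparse regression.

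## 1. Introduction

Matrix recovery (MR) fits a low-rank matrix $X\in\mathbb R^{m\times n}$ to measurements $b=\mathcal A(\widehat X)+e$. The basic problem is

$$f_r:=\min_X f(X),\quad\text{s.t. }\operatorname{rank}(X)\le r,\tag{1}$$

where $f(X)=\frac12\|b-\mathcal A(X)\|_2^2$, or $f$ is another smooth loss.

Since (1) is NP-hard, Riemannian Pursuit (RP) (Tan et al., 2014) and related greedy methods (Shalev-Shwartz et al., 2011) increase the rank until the fit is good. The final rank determines their cost, and it also serves as their estimate of the true rank. The analysis of RP gives a linear decrease of $f$, down to a multiple of the noise level, when a restricted isometry constant is below $1/2$. The resulting rank bound grows with the accuracy. This leaves open how much extra rank is really needed.

**Definition 1.** *Given $f$, ranks $r,k$ and a tolerance $\epsilon>0$, the task of* rank-relaxed MR *is to find $Z$ with*

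$$\operatorname{rank}(Z)\le k,\qquad f(Z)\le f_r+\epsilon.\tag{2}$$

No assumption is made on the noise or on the spectrum of the solution. Known guarantees depend on the restricted condition number $\kappa$ of $f$, defined in Section 2.1.

| Method | Rank $k$ sufficient for (2) |
|---|---|
| Greedy pursuit (Axiotis & Sviridenko, 2021a) | $O(\kappa r\log(1/\epsilon))$ |
| Hard thresholding (Jain et al., 2014) | $O(\kappa^2r)$ |
| Regularized local search (Axiotis & Sviridenko, 2022) | $O(r(\kappa+\log(1/\epsilon)))$ |
| Best thresholding operator (Liu & Barber, 2020) | about $(2\kappa-1)r$ |
| This paper, with a matching lower bound | $\lceil\kappa r\rceil$ |

Liu & Barber (2020) also showed that $2\kappa-1$ is the limit for iterating a thresholding operator. To our knowledge, the limit for general algorithms was unknown. Our contributions are as follows:

1) We propose *Firm Pursuit* (FP), which solves (2) whenever $k\ge\kappa r$. All its iterates have rank at most $k$, and it converges linearly when $k>\kappa r$.

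2) We prove that the best approximation ratio for efficient algorithms is exactly $\min\{1,k/(\kappa r)\}$. The lower bound is unconditional in the gradient oracle model. For explicit least squares it assumes the Exponential Time Hypothesis (ETH). Up to a factor of five, $\mathrm P\ne\mathrm{NP}$ suffices.

3) We accelerate FP to the optimal $\sqrt\kappa$ rate, with an arbitrarily small loss in the leading constant of the output rank.

## 2. Notations and Preliminaries

We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_*$ for the nuclear norm, and $t_+=\max\{t,0\}$. An SVD is written $Y=\sum_iy_iu_iv_i^{\mathsf T}$, with $y_1\ge y_2\ge\cdots$ padded by zeros. Its truncation to $k$ terms is $H_k(Y)$. For a random matrix, $\operatorname{Var}(\widetilde X)=\mathbb E\|\widetilde X-\mathbb E\widetilde X\|^2$. ETH states that 3-SAT with $v$ clauses cannot be solved in time $2^{o(v)}$ (Impagliazzo et al., 2001).

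### 2.1. Restricted Conditioning

Let $0<\alpha<\beta$. A differentiable $f$ is *$(\alpha,\beta)$-conditioned at rank $s$* if

$$\frac\alpha2\|X'-X\|^2\le f(X')-f(X)-\langle\nabla f(X),X'-X\rangle\le\frac\beta2\|X'-X\|^2\tag{3}$$

for all $X,X'$ of rank at most $s$. We set $\kappa=\beta/\alpha$. This number describes the objective and is unrelated to the condition number of $\widehat X$. If $\mathcal A$ has restricted isometry constant $\gamma_{2s}<1$, least squares satisfies (3) with $\alpha=1-\gamma_{2s}$ and $\beta=1+\gamma_{2s}$.

Let $\Gamma_r=f(0)-f_r$ be the best decrease at rank $r\le s$. By (3), problem (1) has a minimizer $W_r$. Optimality under scaling gives $\langle\nabla f(W_r),W_r\rangle=0$, so (3) also gives

$$\tfrac\alpha2\|W_r\|^2\le\Gamma_r.\tag{4}$$

### 2.2. Firm Thresholding

For $0<\delta<1$ and $\mu\ge0$, the firm thresholding function (Gao & Bruce, 1997) is

$$\varphi_{\delta,\mu}(y)=\min\Big\{y,\ \frac{(y-\mu)_+}{1-\delta}\Big\},\qquad y\ge0.$$

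It vanishes for $y\le\mu$, equals $y$ for $y\ge\mu/\delta$, and is linear in between.

## 3. Firm Pursuit

FP extracts two matrices from each gradient step. The truncated SVD is a candidate solution. The firmly thresholded SVD is the point at which the next gradient is taken.

**Algorithm 1** FP$(k,\delta,T)$.

1. Set $X^0=0$. For $t=0,\dots,T-1$, perform Steps 2–4.
2. Compute the top $k+1$ singular triplets $(y_i,u_i,v_i)$ of $Y^t=X^t-\nabla f(X^t)/\beta$. Set $\mu_t=y_{k+1}$.
3. Record the candidate $Z^t=H_k(Y^t)$.
4. Set $X^{t+1}=\sum_{i\le k}\varphi_{\delta,\mu_t}(y_i)u_iv_i^{\mathsf T}$.
5. Output the candidate $Z$ with the smallest objective value.

**Main Theoretical Results:** The upper bounds are proved in the Supplementary Materials and the lower bounds in Section 5.

Firstly, the two matrices together satisfy a strengthened Eckart–Young inequality.

**Lemma 1.** *Let $0<\delta<1$, $\mu=y_{k+1}$ and $X=\sum_i\varphi_{\delta,\mu}(y_i)u_iv_i^{\mathsf T}$. For every matrix $W$,*

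$$\|Y-W\|^2\ge\|Y-H_k(Y)\|^2+(1-\delta)\|X-W\|^2+\mu^2\Big(k-\frac{\operatorname{rank}W}{\delta}\Big).$$

For $\operatorname{rank}W\le r$, we may take $\delta=r/k$ and drop the last term. If one matrix must play the roles of both $H_k(Y)$ and $X$, the best coefficient is $1-2r/(k+r)$ instead of $1-r/k$ (Liu & Barber, 2020). This is why FP passes their barrier.

**Theorem 1.** *Let $f$ be $(\alpha,\beta)$-conditioned at rank $\max\{k,r\}$.*

*(a) With $\delta=1/\kappa$, the output of FP satisfies*

$$f(0)-f(Z)\ge\min\Big\{1,\frac k{\kappa r}\Big\}\Big(1-\frac{\kappa-1}T\Big)\Gamma_r.$$

*(b) If $k>\kappa r$ and $\delta=r/k$, then*

$$f(Z)\le f_r+(\kappa-1)\nu^{T-1}\Gamma_r,\qquad\nu=\frac{1-1/\kappa}{1-r/k}<1.$$

Secondly, the ratio in (a) cannot be improved, even if (3) holds for all matrices. We say that an algorithm *achieves ratio $c$* if, for every such $f$ with $\beta/\alpha\le\kappa$, it returns $Z$ of rank at most $k$ with $f(0)-f(Z)\ge c\,\Gamma_r$.

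**Theorem 2.** *Fix $\kappa>1$, integers $r,k\ge1$ and $c>k/(\kappa r)$. Consider $n\times n$ matrices.*

*(a) Any randomized algorithm that achieves ratio $c$ with probability at least $1/2$, using values and gradients of $f$, needs $e^{\Omega(n)}$ queries. The queries may have any rank.*

*(b) Under ETH, for every $\eta>0$, no algorithm achieves ratio $c$ on explicitly given least-squares objectives in time $n^{O((\log n)^{1-\eta})}$.*

Thirdly, we let $r$ be part of the input. We also treat *sparse regression*, in which matrices become vectors and rank becomes the number of nonzeros. All our upper bounds hold there with the same proofs, with sorted magnitudes in place of singular values.

**Theorem 3.** *Fix $\kappa>1$ and $\iota>0$, and let $k=\lfloor\iota r\rfloor$. Consider least-squares objectives.*

*(a) Under ETH, no polynomial-time algorithm for sparse regression achieves a constant ratio $c>\iota/\kappa$.*

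*(b) For both sparse regression and MR, it is NP-hard to achieve a constant ratio $c>5\iota/\kappa$.*

### 3.1. Stopping Conditions and Rank Estimation

When the rank is unknown, FP can be placed in an outer loop like that of RP. Suppose $f\ge0$, and fix a target value $v$ and an increment $\rho$. Run FP for $k=\rho,2\rho,\dots$, with $\delta=1/\kappa$ and $T\ge(\kappa-1)f(0)/\epsilon$. Stop as soon as $f(Z)\le v+\epsilon$.

**Corollary 1.** *Let $r_v\ge1$ be the least rank with $f_{r_v}\le v$, and assume (3) at rank $\lfloor\kappa r_v+\rho\rfloor$. Then the loop stops with $k<\kappa r_v+\rho$.*

*Proof:* Apply Theorem 1(a) to the first multiple of $\rho$ that is at least $\kappa r_v$, and use $\Gamma_{r_v}\le f(0)$. ∎

Under ETH, the factor $\kappa$ cannot be reduced in polynomial time. Indeed, for any $k<\kappa r$, Section 5.2 gives instances on which it is hard to tell whether rank $r$ reaches a given value or rank $k$ stays a constant above it.

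### 3.2. Parameter Selection on $\delta$

The choice $\delta=1/\kappa$ needs no knowledge of $r$. The choice $\delta=r/k$ needs no knowledge of $\alpha$ and gives linear convergence. For example, let $\widehat X$ have rank $\widehat r$ and let $\gamma_{6\widehat r}<1/2$. With $k=3\widehat r$ and $\delta=1/3$, FP reaches $f(Z)\le\frac12\|e\|^2+\epsilon$ at a linear rate, for every noise vector and every spectrum of $\widehat X$.

### 3.3. Accelerated Firm Pursuit

Acceleration averages many matrices, which raises the rank. To control the cost of compressing this average, we represent each step as the mean of a random rank-$r$ matrix. The randomness appears only in the analysis.

Let $\rho>r$ and $d>0$ satisfy $d+2r/\rho<1$, and put $\delta=d+r/\rho$. Define $\Phi_d(Y)=Y$ if $\operatorname{rank}Y\le r$. Otherwise, set

$$\Phi_d(Y)=\sum_{i\le\rho}x_iu_iv_i^{\mathsf T},\qquad x_i=\varphi_{\delta,\delta\tau}(y_i),$$

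where $\tau>0$ solves $\sum_{i\le\rho}\min\{1,x_i/\tau\}=r$. A solution exists because this sum is continuous in $\tau$, exceeds $r$ for small $\tau$, and vanishes for large $\tau$.

**Lemma 2.** *The matrix $V=\Phi_d(Y)$ is the mean of a random matrix $\widetilde V$ of rank at most $r$ such that, for all $W$ of rank at most $r$,*

$$\|Y-W\|^2\ge\|Y-V\|^2+d\operatorname{Var}(\widetilde V)+(1-d-2r/\rho)\|V-W\|^2.$$

**Algorithm 2** Accelerated FP, with an integer $h\ge\kappa+1$ and $N$ stages.

1. Set $a=\beta/h$, $T=\lceil8\sqrt{\beta/(\alpha-a)}\,\rceil$, $\rho=4Tr$ and $V_0=0$.
2. Set $X_0=0$ and $\omega_0=4\beta$. For $t=1,\dots,T$:
   - 2a: Set $\theta=2/(t+1)$, $c=\omega_{t-1}/t$ and $B=(1-\theta)X_{t-1}+\theta V_{t-1}$.
   - 2b: Set $Y=(\alpha B+cV_{t-1}-\nabla f(B))/(\alpha+c)$ and $V_t=\Phi_{a/(\alpha+c)}(Y)$.
   - 2c: Set $X_t=(1-\theta)X_{t-1}+\theta V_t$.
   - 2d: Set $\omega_t=(1-\frac1{2T})\omega_{t-1}+t(\alpha-a-\frac\alpha{2T})$.
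3. Record the candidate $H_{hr}(X_T-\nabla f(X_T)/\beta)$.
4. Set $V_0=V_T$ and return to Step 2. After $N$ stages, output the best candidate $Z$.

**Theorem 4.** *Let $f$ be $(\alpha,\beta)$-conditioned at rank $r\max\{4T^2,h\}$. After $N(T+1)$ gradient evaluations, Algorithm 2 returns $Z$ with*

$$\operatorname{rank}Z\le hr,\qquad f(Z)\le f_r+2^{-N}\Gamma_r.$$

Take $h=\lceil(1+\eta)\kappa\rceil+1$ with $0<\eta\le1$. Then (2) is solved with $O(\sqrt{\kappa/\eta}\,\log(\Gamma_r/\epsilon))$ gradients, and the iterates have rank $O(\kappa r/\eta)$. The dependence on $\kappa$ and $\epsilon$ is optimal for first-order methods, since (1) is unconstrained for single-column matrices (Nesterov, 2004).

### 3.4. Computational Cost of FP

An iteration of either algorithm uses one gradient and one truncated SVD of a low-rank matrix plus that gradient. As usual, we count the SVD as a polynomial-time primitive. FP needs $k+1$ singular triplets. The accelerated method needs $\rho=O(r\sqrt{\kappa/\eta})$ triplets, apart from one compression per stage. The output can be refined by any fixed-rank descent method, such as the Riemannian conjugate gradient solver in RP, without affecting the guarantees.

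## 4. Related Studies

The closest upper bound is that of Liu & Barber (2020), and the telescoping step in Theorem 1 follows their analysis. The new ingredients are Lemmas 1 and 2. Firm thresholding also arises from convex envelopes of rank-penalized approximation (Larsson & Olsson, 2016). The variance in Lemma 2 is related to the $k$-support norm (Argyriou et al., 2012). Algorithm 2 uses the accelerated scheme of Nesterov (2004) and Tseng (2008), together with Maurey's sampling argument (Pisier, 1981). Accelerated rates under restricted conditioning are known for the Lasso (Lin & Xiao, 2015), but we know of none for task (2).

Greedy methods have approximation ratios of the form $1-e^{-\Omega(k/(\kappa r))}$ (Khanna et al., 2017). Fixed-rank positive semidefinite factorizations can have spurious local minima up to a rank of order $\kappa^2r$ (Zhang, 2022). Sharp isometry thresholds for nuclear-norm methods (Cai & Zhang, 2014; Zhang, 2026) concern estimation error, which is a different goal from (2).

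Foster et al. (2015) proved hardness of sparse regression without a bound on $\kappa$. Axiotis & Sviridenko (2021b) conjectured that a linear dependence on $\kappa$ is necessary. Lin et al. (2026) excluded inflation $O(\kappa^{1-\eta})$ under a small-set expansion hypothesis. Theorem 3 gives the linear bound under $\mathrm P\ne\mathrm{NP}$ and the exact constant under ETH. Our reductions build on Harrow & Montanaro (2013). The passage from tensors to fourth moments follows an idea of Barak et al. (2012). The Label Cover subspace and its decoding follow Guruswami et al. (2016) and Briët et al. (2017).

## 5. Hard Instances

All our instances have the form

$$f(X)=\tfrac12\big(\kappa\|X\|^2-(\kappa-1)M(X)\big)-\operatorname{tr}X,\qquad0\le M(X)\le\|X\|^2.\tag{5}$$

If $M$ is a quadratic form, the Hessian of $f$ has spectrum in $[1,\kappa]$. Taking $\mathcal A$ to be its square root writes $f$ as a least-squares objective plus a constant. For sparse regression, we restrict (5) to diagonal matrices.

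For an orthogonal projection $P$,

$$f(P)=-\tfrac12\operatorname{rank}P+\tfrac{\kappa-1}2\big(\|P\|^2-M(P)\big).\tag{6}$$

If $\operatorname{rank}X\le k$ and $M(X)\le\varepsilon\|X\|^2$ with $\varepsilon<1$, then $\operatorname{tr}X\le\sqrt k\|X\|$ gives

$$f(X)\ge-\frac k{2\kappa(1-\varepsilon)}.\tag{7}$$

The inequalities on $c$ in Theorems 2 and 3 are strict, so we may build the instances with a slightly smaller $\kappa$. This leaves room for a small increase in $\beta$ and for rounding the data to polynomially many bits.

### 5.1. Gradient Oracles: Proof of Theorem 2(a)

Let $P=I_r\otimes uu^{\mathsf T}$, padded with zeros, where $u$ is uniform on the unit sphere of $\mathbb R^{\lfloor n/r\rfloor}$. For a small constant $\varepsilon$, put

$$\Psi=P/\sqrt r,\qquad g(X)=\langle X,\Psi\rangle-\varepsilon\|X\|,\qquad M=g_+^2.$$

The function $M$ is continuously differentiable. Where $g>0$, write $\bar X=X/\|X\|$ and $w=\Psi-\varepsilon\bar X$. There, the Hessian of $M/2$ is

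$$w\otimes w-\varepsilon\frac{g(X)}{\|X\|}\big(\mathrm{Id}-\bar X\otimes\bar X\big).$$

Since $\langle\bar X,\Psi\rangle>\varepsilon$, we have $\|w\|\le1$, so this Hessian has spectrum in $[-\varepsilon,1]$. On any line, $\{g>0\}$ is an interval because $g$ is concave. Integrating along lines shows that $f$ satisfies (3) everywhere with $\alpha=1$ and $\beta=\kappa(1+\varepsilon)$. By (6), $\Gamma_r\ge(1-2\kappa\varepsilon)r/2$.

Fix $X$ with $\|X\|=1$. Then $\langle X,\Psi\rangle=u^{\mathsf T}Cu$ for a fixed symmetric $C$ with $\|C\|\le1$. At most $4/\varepsilon^2$ eigenvalues of $C$ exceed $\varepsilon/2$. If $g(X)>0$, the squared projection of $u$ on their eigenspace is at least $\varepsilon/2$. This event has probability $e^{-\Omega(n)}$.

Now fix the algorithm's random bits and run it for $q$ queries on (5) with $M=0$. With probability at least $1-(q+1)e^{-\Omega(n)}$, all the queries and the output satisfy $g\le0$. The run on the true $f$ is then identical, and by (7) its decrease is at most $k/(2\kappa)$. For small $\varepsilon$, this is less than $c\,\Gamma_r$. ∎

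### 5.2. Least Squares: Proof of Theorem 2(b)

**Proposition 1** (Harrow & Montanaro, 2013; see also Barak et al., 2012)**.** *Fix $\varepsilon>0$. From a 3-SAT formula with $v$ clauses one can construct, in time polynomial in $N=2^{\sqrt v\,\mathrm{polylog}\,v}$, a Hermitian operator $0\preceq E\preceq I$ on $\mathbb C^N\otimes\mathbb C^N$ with the following property. The maximum of $\langle x\otimes y,E(x\otimes y)\rangle$ over unit vectors is $1$ if the formula is satisfiable, and at most $\varepsilon$ otherwise.*

We first make the witness real and symmetric. Let $\mathcal H\subset(\mathbb C^N)^{\otimes4}$ be the real space of vectorized Hermitian matrices on $\mathbb C^N\otimes\mathbb C^N$. Its dimension is $n_0=N^4$. Identify $\mathbb R^{n_0\times n_0}$ isometrically with $\mathcal H\otimes\mathcal H$, and define

$$M_0(X)=\langle X,E_{1,6}X\rangle,$$

where $E$ acts on the first and sixth of the eight tensor factors. This is a real quadratic form between $0$ and $\|X\|^2$.

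If the formula is satisfiable with witness $x\otimes y$, then $u=x\otimes y\otimes\bar x\otimes\bar y$ is a unit vector of $\mathcal H$ with $M_0(uu^{\mathsf T})=1$.

Suppose it is unsatisfiable. For unit $u,w\in\mathcal H$, we have $M_0(uw^{\mathsf T})=\operatorname{tr}E(\varrho\otimes\varrho')\le\varepsilon$, where $\varrho,\varrho'$ are reduced density matrices of $u,w$. Since $\sqrt{M_0}$ is a seminorm, it follows that $M_0(X)\le\varepsilon\|X\|_*^2$.

Take $n=rn_0$, split $X$ into $r\times r$ blocks, and set $M(X)=\sum_iM_0(X_{ii})$.

- In the satisfiable case, (6) with $P=I_r\otimes uu^{\mathsf T}$ gives $\Gamma_r\ge r/2$.
- In the unsatisfiable case, $M(X)\le\varepsilon k\|X\|^2$ whenever $\operatorname{rank}X\le k$. By (7), no such matrix decreases $f$ by more than $k/(2\kappa(1-\varepsilon k))$.

For small $\varepsilon$, the last number is below $cr/2$, so an algorithm with ratio $c$ decides satisfiability. The running time in the theorem is $2^{o(v)}$, contradicting ETH. ∎

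### 5.3. Sparse Regression: Proof of Theorem 3(a)

Let $\mathrm{He}_j(y)$ be the $j$th Hermite tensor. For unit $u$, $\langle u^{\otimes j},\mathrm{He}_j(y)\rangle$ is the $j$th Hermite polynomial in $\langle u,y\rangle$. We use two known facts.

*Fourth moments.* For each $d$ there is $\varepsilon_d>0$ with the following property. Let $z=\sum_{j=2}^d\langle T_j,\mathrm{He}_j(y)\rangle$, where $y$ is standard Gaussian and each $T_j$ is symmetric. If every nontrivial flattening of each $T_j$ has operator norm at most $\varepsilon_d\|T_j\|$, then

$$\mathbb Ez^4\le4(\mathbb Ez^2)^2.\tag{8}$$

Indeed, as $\varepsilon_d\to0$ all nontrivial self-contractions of the normalized tensors tend to zero. Hence the normalized $z$ converges to a Gaussian (Nualart & Peccati, 2005; Peccati & Tudor, 2005). Its moments converge by hypercontractivity.

*Discretization.* For fixed $D$, one can construct a multiset $\Omega\subset\mathbb R^{n_0}$ of size $n=n_0^{O(1)}$ whose uniform law has the Gaussian moments up to degree $D$. To do so, take a one-dimensional equal-weight quadrature whose number of nodes is a large power of two (Seymour & Zaslavsky, 1984), and choose the coordinates $D$-wise independently among its nodes.

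Fix a small $\theta>0$, and choose $t$ with $\Pr(|g|>t)=\theta$ for a standard Gaussian $g$. The indicator of $|g|>t$ is even and has mean $\theta$. So, for large $d$, the part $p$ of its Hermite expansion in degrees $2,\dots,d$ has mean squared error at most $2\theta^2$. By the method of moments, we can choose $D\ge4d$ such that, for every unit $u$, the set $S=\{y\in\Omega:|\langle u,y\rangle|>t\}$ satisfies

$$\big||S|-\theta n\big|\le\theta^2n,\qquad\sum_{y\in\Omega}\big(1_S(y)-p(\langle u,y\rangle)\big)^2\le3\theta^2n.\tag{9}$$

Construct $M_0$ as in Section 5.2 with $2\sqrt\varepsilon\le\varepsilon_d$, and let $\mathsf M$ be its symmetric operator on $\mathbb R^{n_0}\otimes\mathbb R^{n_0}$. On symmetric $j$-tensors, consider the form $\langle T,\mathsf MT\rangle$, where $\mathsf M$ acts on any two indices. Let $\mathcal W_j$ be the span of its eigenvectors with eigenvalue at least $1-\varepsilon$. Let $\mathcal L\subset\mathbb R^\Omega$ consist of the functions $z$ above with all $T_j\in\mathcal W_j$. Define $M(x)$ as the squared norm of the projection of $x$ on $\mathcal L$, and set $r=\lfloor(\theta+\theta^2)n\rfloor$.

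If the formula is satisfiable, then $u^{\otimes j}\in\mathcal W_j$, so $p(\langle u,\cdot\rangle)\in\mathcal L$. By (6) and (9), $\Gamma_r\ge(1-O(\kappa\theta))r/2$.

Suppose it is unsatisfiable. Take a unit $T\in\mathcal W_j$ and unit tensors $A,B$ of positive orders adding up to $j$. Let $\mathsf M$ act on one index of $A$ and one of $B$. Passing to reduced density matrices gives $\langle A\otimes B,\mathsf M(A\otimes B)\rangle\le\varepsilon$. Since $0\preceq\mathsf M\preceq I$,

$$|\langle T,A\otimes B\rangle|\le\|T-\mathsf MT\|+\|\mathsf M(A\otimes B)\|\le2\sqrt\varepsilon.$$

Thus (8) holds throughout $\mathcal L$. By Cauchy–Schwarz, any $k$ coordinates carry at most a fraction $2\sqrt{k/n}$ of the squared norm of any $z\in\mathcal L$. Hence $M(x)\le O(\sqrt{\iota\theta})\|x\|^2$ for $k$-sparse $x$. By (7), the ratio between our bounds in the two cases tends to $\iota/\kappa$ as $\theta\to0$. A polynomial-time algorithm with a larger ratio would therefore decide 3-SAT in time $2^{o(v)}$. ∎

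### 5.4. NP-Hardness: Proof of Theorem 3(b)

A Label Cover instance consists of a regular graph on a vertex set $\mathcal V$ and a map $\pi_{ev}$ on the labels $\{1,\dots,R\}$ for each endpoint $v$ of each edge $e$. A labeling $(a_v)$ satisfies $e=uv$ if $\pi_{eu}(a_u)=\pi_{ev}(a_v)$.

**Proposition 2** (Guruswami et al., 2016; see also Briët et al., 2017)**.** *For every $\zeta>0$ there is $L$ such that, for every $\gamma>0$ and a suitable constant $R$, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a fraction $\zeta$ of the edges. The instances can be taken to have these properties:*

- *Every fiber of every $\pi_{ev}$ has size at most $L$.*
- *For each $v$ and $a\ne a'$, at most a fraction $\gamma$ of the edges at $v$ have $\pi_{ev}(a)=\pi_{ev}(a')$.*
- *A vertex set of constant density $\lambda$ spans at least a fraction $\lambda^2/2$ of the edges.*

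Choose a small $\theta$ with $1/\theta$ an integer, and then a much smaller $\tau>0$. Set $\zeta=\tau^{12}/64$, $K=16L^2/\tau^4$ and $\gamma=\tau^4/(4K^2)$.

Index the coordinates by $(v,y)\in\mathcal V\times\{1,\dots,1/\theta\}^R$. Let $n$ be their number and put $r=\theta n$. Call vectors $c_v\in\mathbb R^R$ *consistent* if, on every edge $e=uv$, the sums of $c_u$ and $c_v$ over corresponding fibers of $\pi_{eu}$ and $\pi_{ev}$ agree. Let $\mathcal L$ be the space of diagonal matrices with entries

$$z(v,y)=\sum_ac_{v,a}\frac{1[y_a=1]-\theta}{\sqrt{\theta(1-\theta)}},\qquad(c_v)\text{ consistent}.$$

Let $M(X)$ be the squared norm of the projection of $X$ on $\mathcal L$.

*Satisfiable instances.* A satisfying labeling gives the rank-$r$ projection $P=\operatorname{diag}(1[y_{a_v}=1])$, with $P-\theta I\in\mathcal L$. By (6), $\Gamma_r\ge(1-\kappa\theta)r/2$.

From now on, suppose that every labeling satisfies less than a fraction $\zeta$ of the edges. Take consistent vectors normalized by $\mathbb E_v\|c_v\|^2=1$.

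*Few vertices have a coefficient above $\tau$.* We claim that $\|c_v\|_\infty>\tau$ for at most a fraction $2\tau^2$ of the vertices. Otherwise, by Markov's inequality, those that also have $\|c_v\|\le1/\tau$ form a set $\mathcal V_0$ of density at least $\tau^2$.

Call a label *large* if $|c_{v,a}|\ge\tau/(4L)$. Each vertex of $\mathcal V_0$ has at most $K$ large labels. At least a fraction $\tau^4/2-\gamma K^2=\tau^4/4$ of the edges therefore lie inside $\mathcal V_0$ and have both maps injective on large labels.

On such an edge $uv$, a label with $|c_{v,a}|>\tau$ lies in a fiber whose sum has magnitude above $3\tau/4$. The corresponding fiber at $u$ has the same sum and at most one large label. It thus contains a label with $|c_{u,a'}|\ge\tau/2$. Label each vertex of $\mathcal V_0$ at random among its at most $4/\tau^4$ coefficients of magnitude at least $\tau/2$. The expected satisfied fraction is at least $\tau^{12}/64=\zeta$, a contradiction.

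*An inequality at one vertex.* Suppose $\|c_v\|_\infty\le\tau$ and $\sigma^2:=\|c_v\|^2\ge5\tau^2/\theta$. Averaging over $y$,

$$\mathbb Ez=0,\qquad\mathbb Ez^2=\sigma^2,\qquad\mathbb Ez^4\le3\sigma^4+\tau^2\sigma^2/\theta\le3.2\,\sigma^4.$$

For any function $p(y)\in[0,1]$ with mean $\bar p$, we claim that

$$|\mathbb E\,pz|\le2\sqrt{\bar p\ \mathbb E(1-p)z^2}.\tag{10}$$

If $\bar p\ge1/5$, use $\mathbb E\,pz=-\mathbb E(1-p)z$, Cauchy–Schwarz and $1-\bar p\le4\bar p$. If $\bar p<1/5$, then $\mathbb E\,pz^2\le\sqrt{3.2\bar p}\,\sigma^2\le0.8\sigma^2$. Hence $\mathbb E\,pz^2\le4\mathbb E(1-p)z^2$, and Cauchy–Schwarz again gives (10).

The vertices not covered by (10) have $\sigma<\tau\sqrt{5/\theta}$ or lie in a set of density at most $2\tau^2$. They contribute at most $\tau':=\tau(\sqrt{5/\theta}+\sqrt2)$ to the overall mean of $|z|$.

*Low-rank matrices.* Let $\operatorname{rank}X\le k$, and let $Z=\operatorname{diag}(z)$ be the projection of $X$ on $\mathcal L$. Let $\Pi$ project on the column space of $X$. Its diagonal $p$ has entries in $[0,1]$ with sum at most $k$, and $\sum(1-p)z^2=\|(I-\Pi)Z\|^2$. Summing (10) by Cauchy–Schwarz and undoing the normalization gives

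$$\operatorname{tr}\Pi Z\le2\sqrt k\,\|(I-\Pi)Z\|+\tau'\sqrt n\,\|Z\|.$$

We also have $\operatorname{tr}X\le\sqrt k\|\Pi(X-Z)\|+\operatorname{tr}\Pi Z$ and $\|X-Z\|^2=\|\Pi(X-Z)\|^2+\|(I-\Pi)Z\|^2$. Therefore

$$\operatorname{tr}X\le\sqrt{5k}\,\|X-Z\|+\tau'\sqrt n\,\|Z\|.$$

Since $f(X)=\frac\kappa2\|X-Z\|^2+\frac12\|Z\|^2-\operatorname{tr}X$, we conclude that

$$f(X)\ge-\frac12\Big(\frac{5k}\kappa+\frac{\tau'^2r}\theta\Big).$$

For small $\theta$ and then small $\tau$, any ratio $c>5\iota/\kappa$ separates the two cases. The witness $P$ is diagonal, so the proof also covers sparse regression. ∎

## 6. Conclusion

Matching the best rank-$r$ fit efficiently costs a factor $\kappa$ in rank. FP attains this factor with one gradient and one truncated SVD per iteration, and an accelerated version approaches it at the optimal first-order rate. For explicit least squares, the exact lower bound uses ETH. Closing the factor of five under $\mathrm P\ne\mathrm{NP}$ remains open. Our upper bounds require (3), so they do not cover unregularized matrix completion.

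## Supplementary Materials

### A. Proofs of Lemmas 1 and 2

Let $X=\sum_ix_iu_iv_i^{\mathsf T}$ share its singular vectors with $Y$. Let $0<\lambda<1$ and $w_i=y_i-(1-\lambda)x_i$. Expanding the squares,

$$\|Y-W\|^2-(1-\lambda)\|X-W\|^2=\|Y\|^2-(1-\lambda)\|X\|^2+\lambda\|W\|^2-2\langle Y-(1-\lambda)X,W\rangle.$$

Put $j=\operatorname{rank}W$. By the Eckart–Young theorem, the last two terms total at least $-1/\lambda$ times the sum of the $j$ largest $w_i^2$. For any $\xi\ge0$, that sum is at most $j\xi^2+\sum_i(w_i^2-\xi^2)_+$. Hence

$$\|Y-W\|^2-(1-\lambda)\|X-W\|^2\ge\sum_ie_i-\frac{j\xi^2}\lambda,\qquad e_i:=y_i^2-(1-\lambda)x_i^2-\frac{(w_i^2-\xi^2)_+}\lambda.\tag{11}$$

*Proof of Lemma 1:* Take $\lambda=\delta$ and $\xi=\mu$.

- If $i>k$, then $x_i=0$ and $w_i\le\mu$, so $e_i=y_i^2$.
- If $i\le k$ and $y_i\le\mu/\delta$, then $w_i=\mu$. Since $x_i\le y_i$, we get $e_i\ge y_iw_i\ge\mu^2$.
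- If $i\le k$ and $y_i>\mu/\delta$, then $x_i=y_i$ and $w_i=\delta y_i$, so $e_i=\mu^2/\delta\ge\mu^2$.

Thus $\sum_ie_i\ge\|Y-H_k(Y)\|^2+k\mu^2$, and (11) gives the lemma. ∎

*Proof of Lemma 2:* If $\operatorname{rank}Y\le r$, take $\widetilde V=Y$. Otherwise, put $x_i=0$ for $i>\rho$ and $z_i=\min\{1,x_i/\tau\}$. The $z_i$ lie in $[0,1]$ and sum to $r$, so they are the inclusion probabilities of some random $r$-element set $J$. Define

$$\widetilde V=\sum_{i\in J}\frac{x_i}{z_i}u_iv_i^{\mathsf T}.$$

Its mean is $V$, and $\operatorname{Var}(\widetilde V)=\tau^2\sum_iz_i(1-z_i)$.

Apply (11) to $X=V$ with $\lambda=d+2r/\rho$ and $\xi=\lambda\tau$. Note that $2\delta=\lambda+d$. We claim that, for all $i$,

$$e_i-(y_i-x_i)^2=\lambda\tau^2z_i+d\tau^2z_i(1-z_i).\tag{12}$$

- If $z_i=1$, then $x_i=y_i\ge\tau$, and both sides equal $\lambda\tau^2$.
- If $0<z_i<1$, then $x_i=\tau z_i$ and $y_i=\delta\tau+(1-\delta)x_i$. So $w_i=\delta\tau+(\lambda-\delta)x_i\le\xi$. The left side is $2y_ix_i-(2-\lambda)x_i^2=\tau^2z_i(2\delta-dz_i)$, as required.
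- If $z_i=0$, it suffices to show $y_i\le\xi$. For $i\le\rho$, we have $y_i\le\delta\tau$. For $i>\rho$, monotonicity gives $z_\rho\le r/\rho<1$, so $y_i\le y_\rho\le\delta\tau+\tau r/\rho=\xi$.

Summing (12) gives $\sum_ie_i=\|Y-V\|^2+\lambda\tau^2r+d\operatorname{Var}(\widetilde V)$. Since $j\xi^2/\lambda\le\lambda\tau^2r$, the lemma follows. ∎

### B. Proof of Theorem 1

Let $\operatorname{rank}W\le r$. Put $D_t=\|X^t-W\|^2$ and $b_t=f(X^t)-\|\nabla f(X^t)\|^2/(2\beta)$. Completing the square in the two sides of (3) gives

$$f(Z^t)\le b_t+\tfrac\beta2\|Y^t-Z^t\|^2,\qquad f(W)\ge b_t+\tfrac\beta2\|Y^t-W\|^2-\tfrac{\beta-\alpha}2D_t.$$

Let $\nu=(1-1/\kappa)/(1-\delta)$. Subtracting and applying Lemma 1,

$$f(Z^t)-f(W)\le\frac{\beta-\alpha}2\Big(D_t-\frac{D_{t+1}}\nu\Big)+\frac{\beta\mu_t^2}2\Big(\frac{\operatorname{rank}W}\delta-k\Big).$$

Multiply by $\nu^{-t}$, sum over $t<T$, and divide by $S_T=\sum_{t<T}\nu^{-t}$. The distance terms telescope, so

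$$f(Z)\le f(W)+\frac{(\beta-\alpha)\|W\|^2}{2S_T}+\Lambda\Big(\frac{\operatorname{rank}W}\delta-k\Big).\tag{13}$$

Here $\Lambda\ge0$ is the weighted mean of $\beta\mu_t^2/2$ and does not depend on $W$. For $W=W_r$, inequality (4) bounds the middle term by $(\kappa-1)\Gamma_r/S_T$.

For (b), take $W=W_r$. The last term of (13) is nonpositive, and $S_T\ge\nu^{1-T}$.

For (a), we have $\nu=1$ and $S_T=T$. Let $p=\min\{1,k/(\kappa r)\}$. Add $p$ times (13) at $W=W_r$ to $1-p$ times (13) at $W=0$. The coefficient of $\Lambda$ is at most $p\kappa r-k\le0$. Therefore $f(Z)\le f(0)-p\Gamma_r+p(\kappa-1)\Gamma_r/T$. ∎

### C. Proof of Theorem 4

*Parameters.* Since $h\ge\kappa+1$, the number $g=\alpha/(\alpha-a)=h/(h-\kappa)$ is at most $2\kappa$. Hence $T\ge8\sqrt{\kappa g}\ge g$, and so $\alpha-a-\alpha/(2T)\ge(\alpha-a)/2$. Also $(1-1/(2T))^t\ge1/2$ for $t\le T$. It follows that

$$\omega_t\ge2\beta+(\alpha-a)t(t+1)/8,\qquad\omega_T\ge2\omega_0.$$

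In particular, $c\ge\beta\theta$ at every step. With $d=a/(\alpha+c)$, Step 2d reads

$$(\alpha+c)(1-d-2r/\rho)=\omega_t/t>0,$$

so Lemma 2 applies. The matrices $B$ and $X_t$ have rank at most $T\rho=4T^2r$. Thus (3) is available for every pair used below.

*One step.* Let $\widetilde X_0=0$. Let $\widetilde X_t$ be distributed as $\widetilde X_{t-1}$ with probability $1-\theta$ and as $\widetilde V_t$ with probability $\theta$. It has rank at most $r$ and mean $X_t$. Define

$$F_t=f(X_t)+\tfrac a2\operatorname{Var}(\widetilde X_t),\qquad D_t=\|V_t-W_r\|^2,$$

and let $\ell(U)=f(B)+\langle\nabla f(B),U-B\rangle$. Since $X_t-B=\theta(V_t-V_{t-1})$ and $\beta\theta\le c$,

$$f(X_t)\le(1-\theta)\ell(X_{t-1})+\theta\ell(V_t)+\tfrac{\theta c}2\|V_t-V_{t-1}\|^2.$$

The variance is at most the second moment about $B$, so

$$\operatorname{Var}(\widetilde X_t)\le(1-\theta)\big(\operatorname{Var}(\widetilde X_{t-1})+\|X_{t-1}-B\|^2\big)+\theta\big(\operatorname{Var}(\widetilde V_t)+\|V_t-B\|^2\big).$$

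Put $q(U)=\ell(U)+\frac\alpha2\|U-B\|^2+\frac c2\|U-V_{t-1}\|^2$. The last two displays, $a\le\alpha$, and the lower bound in (3) give

$$F_t\le(1-\theta)F_{t-1}+\theta\big(q(V_t)+\tfrac a2\operatorname{Var}(\widetilde V_t)\big).$$

Up to a constant, $q(U)=\frac{\alpha+c}2\|U-Y\|^2$. Lemma 2 and then (3) yield

$$q(V_t)+\frac a2\operatorname{Var}(\widetilde V_t)\le q(W_r)-\frac{\omega_t}{2t}D_t\le f_r+\frac{\omega_{t-1}D_{t-1}-\omega_tD_t}{2t}.$$

Combining these inequalities and multiplying by $t(t+1)$,

$$t(t+1)(F_t-f_r)+\omega_tD_t\le(t-1)t(F_{t-1}-f_r)+\omega_{t-1}D_{t-1}.$$

Over one stage, this gives

$$T(T+1)(F_T-f_r)+\omega_TD_T\le4\beta D_0.\tag{14}$$

*Compression.* The candidate in Step 3 minimizes the upper model

$$f(X_T)+\langle\nabla f(X_T),U-X_T\rangle+\tfrac\beta2\|U-X_T\|^2$$

over matrices $U$ of rank at most $hr$. The average of $h$ independent copies of $\widetilde X_T$ is such a matrix. Its expected model value is $f(X_T)+\frac\beta{2h}\operatorname{Var}(\widetilde X_T)=F_T$. Hence the candidate has objective value at most $F_T$.

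*Restarts.* If $F_T\le f_r$ in some stage, we are done. Otherwise, (14) gives $D_T\le D_0/2$ in every stage, so the last stage starts with $D_0\le2^{1-N}\|W_r\|^2$. In that stage, (14), $T^2\ge64\kappa$ and (4) give

$$F_T-f_r\le\alpha D_0/16\le2^{-N}\Gamma_r.\qquad∎$$
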